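# Limiting Local Condition Numbers of Easy and Hard Random Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Liao tested projection methods on random complementarity problems that are called easy or hard according to the distribution of the constant term $q$. With a constant stepsize, the local rate of these methods is governed by the block of the Jacobian on the support of the solution. We determine the limits of the extreme singular values of this block as the dimension grows. The leading matrix is $A^TA$, where $A$ is square and has i.i.d. symmetric subgaussian entries with a density. The vector $q$ is independent of $A$ and has bounded entries with a limiting distribution that charges the negative half-line. The limits are the edges of a Marchenko–Pastur law, except beyond two explicit thresholds, where outliers appear. The condition number of the block tends to $17+12\sqrt2\approx34.0$ for the easy problems and to about $96.5$ for the hard ones. Its largest possible limit is about $109.1$, attained exactly when the limiting distribution of $q$ is a point mass.

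**Key Words.** Monotone complementarity problems, projection methods, random test problems, extreme eigenvalues, universality.

## 1. Introduction

Given a continuous monotone mapping $F:R^n\to R^n$, the nonlinear complementarity problem asks for a vector $u^*$ with

$$u^*\ge0,\qquad F(u^*)\ge0,\qquad (u^*)^TF(u^*)=0. \tag{1}$$

He and Liao (Ref. 1) compared the extragradient method (Ref. 2) with their improved prediction-correction methods on the random family

$$F(u)=(A^TA+B)u+D(u)+q, \tag{2}$$

adapted from Harker and Pang (Ref. 3). The entries of $A$ and of the skew-symmetric matrix $B$ are drawn from $(-5,5)$, which we take to mean uniformly, and $D_j(u)=a_j\arctan u_j$ with $a_j\in(0,1)$. The problems are called *easy* if $q_j$ is uniform on $(-500,500)$ and *hard* if it is uniform on $(-500,0)$.

Every method in Ref. 1 needs about twice as many iterations on the hard problems. Yet $q$ affects neither the Lipschitz constant of $F$ nor its modulus of strong monotonicity. We ask how much harder the hard problems are, and whether another choice of $q$ could make them much harder still.

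The vector $q$ acts through the support $S=\{j:u_j^*>0\}$. Near $u^*$, projection methods move in the face determined by $S$, and their speed depends on the block $J=F'(u^*)_{SS}$. The difficulty is that $S$ is selected by the matrix itself. Under the assumptions of Section 2, which cover the problems of Ref. 1, we obtain three results.

1. The extreme singular values of $J$, suitably scaled, have explicit limits. For some distributions of $q$, the selection of $S$ pushes them outside the bulk of the spectrum (Theorem 4.1).
2. The limiting condition number of $J$ is largest for a constant vector $q$, and the hard problems come within 12% of this maximum (Theorem 5.1).
3. These limits give the local convergence factors of the explicit, implicit, and extragradient methods with a constant stepsize. For prediction stepsizes below the reciprocal of the Lipschitz constant, they also give two-sided bounds for the improved correction step of Ref. 1 (Theorem 6.1).

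Linear convergence under an error bound is classical (Ref. 4), but that theory does not evaluate the constants for (2). When $q$ is symmetrically distributed, the sign-invariance argument used for pivoting methods (Ref. 5) decouples $S$ from the spectrum. It does not apply to the hard problems. For Gaussian data, scalar equations like (4) below describe the solutions of random complementarity and constrained least-squares problems (Refs. 6–7).

Three lines of work are closest to ours. Ref. 8 finds the limiting spectral distribution of the Hessian at the minimizer of a smooth risk, and Ref. 9 proves local convexity of a free energy at a data-dependent point; both assume Gaussian data. Ref. 10 argues by methods of statistical physics that the selection of surviving species in a Lotka–Volterra model changes an outlying eigenvalue. We know of no earlier proof of the limits of both extreme eigenvalues of a block selected in this way for general $q$, even with Gaussian entries.

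We borrow several techniques: Kac–Rice conditioning, as in Ref. 8; the secular equation for outliers (Ref. 11); leave-one-out comparisons (Ref. 12); the interpolation of Ref. 13; and the comparison of high trace moments (Ref. 14). The main additional step is to make the last comparison work for a submatrix whose index set depends on all the entries.

Section 2 fixes the model and the limiting constants. Section 3 treats a Gaussian linear problem, and Section 4 transfers the result to (2). Section 5 finds the hardest $q$. Sections 6 and 7 deal with convergence factors and their numerical values, and Section 8 concludes.

Throughout, limits of random quantities are in probability as $n\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $x_\pm=\max\{\pm x,0\}$, componentwise.

## 2. Preliminaries

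We make the following assumptions on (2).

**(A1)** The entries of the $n\times n$ matrix $A$ are i.i.d., with a fixed symmetric subgaussian distribution that has a density and variance $\varsigma^2$.

**(A2)** $B$ is skew-symmetric and independent of $A$. Its entries above the diagonal are independent, centered, and bounded by $C$. Each $D_j$ is a continuously differentiable function of $u_j$ alone, with $D_j(0)=0$ and $0\le D_j'\le C$.

**(A3)** $\|q\|_\infty\le C$, and the empirical distribution of the $q_j$ converges to that of a random variable $Q$ with $\mathbb P(Q<0)>0$.

We regard $D$ and $q$ as deterministic. Random choices independent of $(A,B)$ are covered by conditioning. Almost surely $A$ is nonsingular, so (1) has a unique solution.

Replacing $F(u)$ by $F(u/(n\varsigma^2))$ changes neither $S$ nor the condition number of $J$; it only rescales the stepsizes. We keep this normalization, so that

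$$F(u)=Wu+G(u)+q,\qquad W=X^TX,\qquad X=A/(\varsigma\sqrt n). \tag{3}$$

Here $G$ is monotone and $G(0)=0$. By standard norm estimates (Refs. 15–16), $\|X\|\to2$, and w.h.p. $\|B\|\le C\sqrt n$, so that $G$ has Lipschitz constant at most $Cn^{-1/2}$.

**Lemma 2.1.** See Ref. 17, Theorem II. W.h.p., $\|Xv\|\ge\|v\|/4$ for all $v\ge0$.

The cited theorem applies to a closed set $K$ of unit vectors for which $\mathcal W=1+n^{-1/2}\,\mathbb E\min_{v\in K}g^Tv$, with $g$ standard Gaussian, is bounded below by a positive constant. It states that $\min_{v\in K}\|Xv\|\ge\mathcal W-o(1)$ w.h.p. For the nonnegative unit vectors, $\mathcal W\ge1-2^{-1/2}>1/4$.

Next, we define the limiting constants. Let $z$ be standard normal and independent of $Q$, with density $\varphi$ and distribution function $\Phi$. Put

$$\psi(x)=\mathbb E(z+x)_+^2=(1+x^2)\Phi(x)+x\varphi(x).$$

The function $a\mapsto\mathbb E\psi(-aQ)$ is convex, equals $1/2$ at $a=0$, and tends to infinity. Hence there is a unique $a>0$ such that

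$$\mathbb E\psi(s)=1,\qquad s=-aQ. \tag{4}$$

Define

$$\delta=\mathbb E\Phi(s),\qquad \omega=-\delta^{-1}\mathbb E[s\varphi(s)]. \tag{5}$$

Then $0<\delta<1$. Consider the function $\lambda(\theta)=(1-\theta)(1-\delta/\theta)$ and the equation

$$\delta(1-\theta)^2=\omega\,\theta(\theta-\delta). \tag{6}$$

We set

$$\Lambda_-=\begin{cases}(1-\sqrt\delta)^2,&\omega\le1-\sqrt\delta,\\ \lambda(\theta_1),&\omega>1-\sqrt\delta,\end{cases}\qquad \Lambda_+=\begin{cases}(1+\sqrt\delta)^2,&\omega\le1+\sqrt\delta,\\ \lambda(\theta_2),&\omega>1+\sqrt\delta,\end{cases} \tag{7}$$

where $\theta_1\in(\delta,\sqrt\delta)$ and $\theta_2\in(-\sqrt\delta,0)$ are roots of (6). The next proof shows that they exist and are unique in the stated cases. Let $\mu_\delta$ be the Marchenko–Pastur law with support $[(1-\sqrt\delta)^2,(1+\sqrt\delta)^2]$.

**Lemma 2.2.** Let $Z$ be an $(n-1)\times(k-1)$ matrix with independent $N(0,1/n)$ entries, where $k/n\to\delta$. Let $b=(b_1,b')\in R\times R^{k-1}$ be deterministic, with

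$$b_1\to1-\delta,\qquad\|b\|^2\to1-\delta+\delta\omega.$$

Then the spectral distribution of $M=bb^T+\operatorname{diag}(0,Z^TZ)$ tends to $\mu_\delta$, and its extreme eigenvalues tend to $\Lambda_-$ and $\Lambda_+$.

**Proof.** The spectral distribution of $Z^TZ$ tends to $\mu_\delta$, and its extreme eigenvalues $d_{\min},d_{\max}$ tend to the edges of the support (Ref. 15). Interlacing gives the first assertion, as well as $\lambda_{\min}(M)\le d_{\min}$ and $\lambda_{\max}(M)\ge d_{\max}$.

For large $n$, $M$ is positive definite. Its eigenvalues in $(0,d_{\min})$ and $(d_{\max},\infty)$ are the zeros of

$$f_n(\lambda)=1-b_1^2/\lambda+b'^T(Z^TZ-\lambda I)^{-1}b'.$$

By rotational invariance, for each $\lambda>0$ outside the support,

$$f_n(\lambda)\to f(\lambda)=1-\frac{(1-\delta)^2}{\lambda}+\delta(1-\delta+\omega)\int\frac{d\mu_\delta(x)}{x-\lambda}.$$

Both $f_n$ and $f$ increase strictly on each of their two intervals. They tend to $-\infty$ at $0$ and to $1$ at infinity. Thus each extreme eigenvalue tends to the zero of $f$ on its side if there is one, and to the edge otherwise.

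The function $\lambda(\theta)$ maps $(\delta,\sqrt\delta)$ and $(-\sqrt\delta,0)$ increasingly onto the lower and upper intervals. The integral $m$ above satisfies $m=1/(1-\delta-\lambda-\delta\lambda m)$ (Ref. 15), and the relevant branch is $m=\theta/[\delta(1-\theta)]$. Substitution gives

$$\lambda f(\lambda)=\omega(\theta-\delta)-\delta(1-\theta)^2/\theta.$$

At $\theta=\pm\sqrt\delta$, this equals $\pm\sqrt\delta(1\mp\sqrt\delta)[\omega-(1\mp\sqrt\delta)]$. Hence there is a lower zero exactly when $\omega>1-\sqrt\delta$, and an upper zero exactly when $\omega>1+\sqrt\delta$. The zeros are given by (6). □

## 3. Gaussian Linear Problem

In this section, $X$ has independent $N(0,1/n)$ entries. For $p\in R^n$ with $p_+\ne0$, let $(u,w)$ solve

$$u\ge0,\qquad w=Wu-p\ge0,\qquad u^Tw=0. \tag{8}$$

Then $u\ne0$ and $\|Xu\|^2=p^Tu$. Let $S$ be the support of $u$, let $k=|S|$, and put

$$t_0^2=\frac{p^Tu}{\|u\|^2},\qquad\sigma_0^2=\frac{p^Tu}n,\qquad b=\frac{p+w}{\sqrt{p^Tu}},\qquad\Pi=I-\frac{uu^T}{\|u\|^2}.$$

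We denote the density of $N(0,\sigma^2I_n)$ by $\varphi_\sigma$.

**Lemma 3.1.** For almost every such $p$, the following statements hold.

(a) For each $t>0$, the vector $\xi=tu-w$ has a density, which vanishes where $p^Tu\le0$ and elsewhere is at most

$$2\sqrt n\,t_0\exp\{(n/2)(\rho-1-\log\rho)\}\,\varphi_{\sigma_0}(\xi-p),\qquad\rho=t^2/t_0^2. \tag{9}$$

Here $u=\xi_+/t$, $t_0$, and $\sigma_0$ are regarded as functions of $\xi$.

(b) Conditionally on $(u,w)$,

$$W=bb^T+\Pi\tilde X^T\tilde X\Pi \tag{10}$$

in distribution, where $\tilde X$ is a random $(n-1)\times n$ matrix. If an event for $\tilde X$ has probability $\eta$ under independent $N(0,1/n)$ entries, its conditional probability is at most $n\sqrt\eta$.

**Proof.** First fix a deterministic $u\ne0$ with support $S$, and put $y=Wu$. Rotating the rows of $X$ so that $Xu$ lies on the first axis gives

$$W=yy^T/(u^Ty)+\Pi\tilde X^T\tilde X\Pi,$$

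with $\tilde X$ Gaussian and independent of $y$. The variable $\chi=u^Ty/\|u\|^2$ is a chi-square variable with $n$ degrees of freedom, divided by $n$. Given $\chi$, the vector $\Pi y$ is $N(0,\sigma_0^2\Pi)$, where $\sigma_0^2=\chi\|u\|^2/n$. Since

$$\|y-tu\|^2=\|\Pi y\|^2+(t-\chi)^2\|u\|^2,$$

the density of $y$ is

$$\begin{aligned}f_u(y)&=\sqrt{2\pi\chi/n}\;\frac{(n/2)^{n/2}}{\Gamma(n/2)}\chi^{n/2-1}e^{-n\chi/2}\,e^{n(t-\chi)^2/(2\chi)}\varphi_{\sigma_0}(y-tu)\\&\le(2\chi)^{-1/2}\chi^{n/2}e^{n/2-nt+nt^2/(2\chi)}\varphi_{\sigma_0}(y-tu),\end{aligned} \tag{11}$$

by Stirling's inequality.

Let $Z$ be the restriction of $\tilde X$ to $R^S\cap u^\perp$. Taking a Schur complement gives $\det W_{SS}=\chi\det Z^TZ$. The variable $n^{k-1}\det Z^TZ$ is a product of independent chi-square variables with $n-1,\dots,n-k+1$ degrees of freedom. Therefore,

$$t^{-k}\,\mathbb E\det Z^TZ=\frac{n!}{(nt)^n}\frac{(nt)^{n-k}}{(n-k)!}\le e\sqrt n\,t^{-n}e^{nt-n}, \tag{12}$$

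$$\frac{\mathbb E(\det Z^TZ)^2}{(\mathbb E\det Z^TZ)^2}\le\prod_{j=1}^{n-1}\Big(1+\frac2j\Big)\le n^2. \tag{13}$$

For positive definite $W$, the map $\xi\mapsto p=W\xi_+/t-\xi_-$ is a piecewise linear bijection with Jacobian $t^{-k}\det W_{SS}$. Its inverse gives the solution of (8). Thus, for measurable $H\ge0$,

$$\int\mathbb E\,H(p,\xi(p,W),W)\,dp=\int\mathbb E\big[H(Wu-w,\xi,W)\,t^{-k}\det W_{SS}\big]\,d\xi,$$

where on the right $u=\xi_+/t$ and $w=\xi_-$.

Write the last expectation as an integral over $y$ and $\tilde X$, and substitute $y=p+w$. Then $\chi=t_0^2$ and $y-tu=p-\xi$. For almost every $p$, it follows that $\xi$ has density

$$f_u(p+w)\,\chi\,t^{-k}\,\mathbb E\det Z^TZ,$$

and that (10) holds with the Gaussian law of $\tilde X$ weighted by $\det Z^TZ/\mathbb E\det Z^TZ$. One null set serves for all $t$, since changing $t$ only rescales $\xi_+$. Now (a) follows from (11)–(12), and (b) from (13) and the Cauchy–Schwarz inequality. □

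From now on, we fix for each $n$ a vector $p$ for which Lemma 3.1 holds and

$$\|p+q\|\le1/n.$$

By (A3), $\|p\|\le C\sqrt n$ and, for large $n$, $\|p_+\|\ge c\sqrt n$.

**Lemma 3.2.** We have

$$k/n\to\delta,\qquad t_0\to1-\delta,\qquad\|b_S\|^2\to1-\delta+\delta\omega.$$

Moreover, w.h.p. every index set $K$ satisfies

$$\|u_K\|/\|u\|+\|b_K\|\le C(|K|/n)^{1/4}. \tag{14}$$

**Proof.** W.h.p., $1/4\le t_0\le3$ by Lemma 2.1. Also $c\le\sigma_0\le C$, because $\|Xu\|^2=p^Tu\le4\|p\|\|Xu\|$, while $Wu\ge p$ gives $3\|Xu\|\ge\|p_+\|$.

Round $(t_0,\sigma_0)$ upward to multiples $(t,\sigma)$ of $1/n$. There are $O(n^2)$ possible pairs. On the event that a given pair occurs, (9) bounds the density of $\xi=tu-w$ by $C\sqrt n\,\varphi_\sigma(\xi-p)$. Hence a property that fails with probability $O(n^{-3})$ under each law $N(p,\sigma^2I)$ holds w.h.p. for $\xi$.

Put $x_j=\xi_j/\sigma$ and $s_j=p_j/\sigma$, and consider the averages over $j$ of

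$$(x_j)_+^2,\qquad s_j(x_j)_+,\qquad 1_{\{x_j>0\}},\qquad s_j^21_{\{x_j>0\}},\qquad x_j^4.$$

Under $N(p,\sigma^2I)$, the sixth-moment inequality shows that each average deviates from its mean by a fixed amount with probability $O(n^{-3})$. By (A3), each average therefore differs by $o(1)$ from the expectation obtained on replacing $(x_j,s_j)$ by $(z-Q/\sigma,-Q/\sigma)$.

The first average equals $(t\sigma_0)^2/(t_0\sigma)^2=1+o(1)$. Uniqueness in (4) gives $1/\sigma\to a$. The next three averages are $t_0+o(1)$, $k/n$, and $\|b_S\|^2+o(1)$. By (4)–(5), their limits are

$$\mathbb E[s^2\Phi(s)+s\varphi(s)]=1-\delta,\qquad\mathbb E\Phi(s)=\delta,\qquad\mathbb E[s^2\Phi(s)]=1-\delta+\delta\omega.$$

The last average is bounded w.h.p., and the Cauchy–Schwarz inequality yields (14). □

Section 4 requires a result that tolerates small changes of the support.

**Theorem 3.1.** Let $\eta_n\to0$. For problem (8), uniformly over all sets $S'$ with $|S'\triangle S|\le\eta_nn$, the spectral distribution of $W_{S'S'}$ tends to $\mu_\delta$, and its extreme eigenvalues tend to $\Lambda_-$ and $\Lambda_+$.

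**Proof.** Condition on $(u,w)$ satisfying the conclusions of Lemma 3.2, and use (10), at first with Gaussian $\tilde X$. Let $u'$ be the unit vector in the direction of $u_{S'}$, extended by zeros, and put $\Pi'=I-u'u'^T$. By (14) and $b^Tu/\|u\|=t_0$, uniformly in $S'$,

$$\|\Pi-\Pi'\|\to0,\qquad b^Tu'\to1-\delta,\qquad\|b_{S'}\|^2\to1-\delta+\delta\omega.$$

On the event $\|\tilde X\|\le3$, the block $W_{S'S'}$ is thus within $o(1)$ in norm of

$$(bb^T+\Pi'\tilde X^T\tilde X\Pi')_{S'S'}.$$

In an orthonormal basis beginning with $u'$, this is the matrix of Lemma 2.2.

The square root of each of its ordered eigenvalues is a 1-Lipschitz function of $\tilde X$. By Gaussian concentration, all of these roots lie within $\eta$ of their medians, except with probability $2ne^{-n\eta^2/2}$. Hence the conclusions of Lemma 2.2 hold, to any fixed accuracy, with exponentially small failure probability. The event $\|\tilde X\|>3$ is also exponentially unlikely. There are only $e^{o(n)}$ sets $S'$, so a union bound and Lemma 3.1(b) finish the proof. □

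## 4. General Entries and the Nonlinear Problem

We return to (3) under (A1)–(A3). The set $S$ is a discontinuous function of $X$, so we first describe it by smooth functions.

Put $\ell=\log n$ and $\epsilon=\ell^{-4}$. Fix a smooth convex function $\pi$ with $\pi=0$ on $(-\infty,0]$ and $\pi'=1$ on $[1,\infty)$. Then $x_+-1\le\pi(x)\le x_+$. For each index $l$, consider the system

$$\epsilon\xi+Wu=p,\qquad u_l=0,\qquad u_j=\pi(\xi_j)\quad(j\ne l). \tag{15}$$

Its Jacobian with respect to $\xi$ is $\epsilon I+WP$, where $P$ is diagonal with entries in $[0,1]$. We have

$$(\epsilon I+WP)^{-1}=\epsilon^{-1}\big[I-X^T(\epsilon I+XPX^T)^{-1}XP\big], \tag{16}$$

whose norm is at most $\epsilon^{-1}+\epsilon^{-2}\|X\|^2$. By Hadamard's global inverse theorem, (15) has a unique solution $(\xi^l,u^l)$, which is smooth in $X$. Multiplying (15) by $u^l$ gives

$$\epsilon\|u^l\|^2+\|Xu^l\|^2\le p^Tu^l. \tag{17}$$

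Define

$$h_l=\epsilon\xi^l_l=p_l-(Wu^l)_l,\qquad\Delta_-=\operatorname{diag}\,\pi'(\ell h_l-1),\qquad\Delta_+=\operatorname{diag}\,\pi'(\ell h_l+2).$$

Let $I_S$ be the diagonal projection onto the coordinates in $S$.

**Lemma 4.1.** W.h.p., $\Delta_-\preceq I_S\preceq\Delta_+$. The same is true for the Gaussian problem (8).

**Proof.** Let $v^l$ solve the variational inequality for $F$ on $\Omega_l=\{v\ge0:v_l=0\}$, and put $h_l^*=-F_l(v^l)$. By uniqueness, $l\notin S$ if and only if $v^l$ solves (1). Hence

$$S=\{l:h_l^*>0\}. \tag{18}$$

It suffices to show that $\max_l|h_l-h_l^*|\le1/\ell$ w.h.p.

Work on the event that Lemma 2.1 and the Lipschitz bound for $G$ hold. From (17) and $\|Xv^l\|^2\le-q^Tv^l$, we get $\|u^l\|,\|v^l\|\le C\sqrt n$.

The vector $u^l$ solves the variational inequality on $\Omega_l$ for $v\mapsto Wv-p+g$, where $g_l=0$ and $g_j=\epsilon(\xi_j^l)_+\le\epsilon(u_j^l+1)$ for $j\neq l$. Adding the two variational inequalities gives

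$$\|X(v^l-u^l)\|^2\le\|G(v^l)+q+p-g\|\,\|v^l-u^l\|\le C\epsilon n.$$

With $X_{\cdot l}$ the $l$th column of $X$,

$$h_l-h_l^*=X_{\cdot l}^TX(v^l-u^l)+(Bv^l)_l/(n\varsigma^2)+p_l+q_l.$$

The vectors $X(v^l-u^l)$ and $v^l$ depend neither on $X_{\cdot l}$ nor on the $l$th row of $B$. Condition on these vectors and apply the subgaussian tail bound. The probability that they obey the above norm bounds while $|h_l-h_l^*|>1/\ell$ is at most $Ce^{-c\ell^2}$. A union bound over $l$ completes the proof. For (8), use the same argument with $G=0$ and $q=-p$. □

Now let $\Delta\in\{\Delta_-,\Delta_+\}$ and $N\in\{I,W,9I-W\}$. Let $r$ be a multiple of 8 with $16\le r\le C\ell^2$, and put

$$Y=\Delta N\Delta,\qquad T=n+\operatorname{tr}Y^r,$$

$$R=\ell+\|X\|+\max_l\big(\|u^l\|_\infty+\|Xu^l\|_\infty\big).$$

We write $\partial$ for $\partial/\partial X_{ij}$, and $\operatorname{Av}$ for the average over all $n^2$ pairs $(i,j)$. The next lemma says that a typical entry has little influence on $T$.

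**Lemma 4.2.** For large $n$, every matrix $X$, and $1\le m\le5$,

$$|\partial^mT|\le R^CT,\qquad\operatorname{Av}|\partial^mT|\le R^Cn^{-1/8}T. \tag{19}$$

**Proof.** Call a family of vectors $y=y_{ij}$ *spread* if

$$\|y_{ij}\|\le R^C,\qquad\operatorname{Av}\,yy^T\preceq R^Cn^{-1}I.$$

The coordinate vectors $e_i$ and $e_j$ are spread. The property is preserved by sums, by scalar factors bounded by $R^C$, and by matrices of norm at most $R^C$ that do not depend on $(i,j)$. In particular, $x_i=X^Te_i$ is spread. It is also preserved by componentwise products, since for any vector $v$,

$$\operatorname{Av}\,[v^T(y\circ y')]^2\le\max_{ij}\|y'_{ij}\|^2\sum_\nu v_\nu^2\operatorname{Av}\,y_\nu^2\le R^Cn^{-1}\|v\|^2.$$

We have $\partial W=e_jx_i^T+x_ie_j^T$, $\partial^2W=2e_je_j^T$, and $\partial^3W=0$. Fix $l$ and omit it from the notation. Then $\partial^mu=P\partial^m\xi+g_m$, where $g_1=0$ and $g_m$ is a sum of componentwise products of lower derivatives of $\xi$, multiplied by bounded diagonal matrices. Differentiating (15) gives

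$$(\epsilon I+WP)\partial^m\xi=-Wg_m-m(\partial W)\partial^{m-1}u-\tbinom m2(\partial^2W)\partial^{m-2}u.$$

The last two terms are combinations of $e_j$ and $x_i$. Their coefficients are bounded by $R^C$: by the definition of $R$ when $u$ is undifferentiated, and by induction otherwise. With (16), induction shows that $\partial^m\xi$ and $\partial^mu$ are spread. Consequently, for every $l$,

$$|\partial^mh_l|\le R^C,\qquad\operatorname{Av}(\partial^mh_l)^2\le R^C/n.$$

It follows that each matrix $V=\partial^m\Delta$ or $V=\partial^mN$ satisfies

$$\|V\|\le R^C,\qquad\operatorname{Av}\,VV^T\preceq R^Cn^{-1}I. \tag{20}$$

Every term of $\partial^mY$ has the form $UVU'$, where $V$ is the first differentiated factor, $U$ does not depend on $(i,j)$, and $\|U\|,\|U'\|\le R^C$. Hence $\partial^mY$ also satisfies (20).

Finally, $\partial^mT$ is a sum of at most $r^m$ terms

$$\operatorname{tr}(Y^{a_1}V_1\cdots Y^{a_\nu}V_\nu),\qquad1\le\nu\le5,\qquad a_1+\dots+a_\nu=r-\nu,$$

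where $V_1,\dots,V_\nu$ are derivatives of $Y$. By cyclicity, we may assume that $a_1\ge(r-5)/5\ge r/8$. For Schatten norms, $\|Y^d\|_{r/d}\le T^{d/r}$ and $\|I\|_{r/\nu}\le T^{\nu/r}$. Hölder's inequality therefore bounds the term by

$$R^CT^{7/8}\|Y^{r/8}V_1\|_8.$$

The Lieb–Thirring inequality (Ref. 18) states that $\operatorname{tr}(UU')^4\le\operatorname{tr}(U^4U'^4)$ for positive semidefinite $U,U'$. It gives

$$\|Y^{r/8}V_1\|_8^8=\operatorname{tr}(Y^{r/4}V_1^2)^4\le\|V_1\|^6\operatorname{tr}(Y^rV_1^2).$$

By (20), the right-hand side is at most $R^CT$, and its average is at most $R^CT/n$. Jensen's inequality now yields (19). □

**Lemma 4.3.** Let $\zeta$ and its first five derivatives be bounded by $C$, and put $\Psi(X)=\zeta(\log(T/n))$. If $X'$ has independent $N(0,1/n)$ entries, then

$$|\mathbb E\Psi(X)-\mathbb E\Psi(X')|\le\ell^Cn^{-1/8}.$$

**Proof.** We first show that each fixed moment of $R$ is at most $\ell^C$, for every matrix with independent centered entries of subgaussian norm $O(n^{-1/2})$. The moments of $\|X\|$ are bounded (Ref. 16).

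Let $(\xi,u)$ solve (15). For $j\neq l$, let $(\xi',u')$ solve the same system with $u_j$ also fixed at zero. Subtracting the equations and multiplying by $u-u'$ gives

$$\epsilon(\xi-\xi')^T(u-u')+\|X(u-u')\|^2=0.$$

Since $\pi$ is nondecreasing, $(\xi_j-\xi_j')u_j\le0$. Thus

$$0\le u_j\le|\xi_j'|=\epsilon^{-1}|p_j-X_{\cdot j}^TXu'|.$$

Similarly, let $u''$ solve (15) with the $i$th row of $X$ set to zero. The same argument gives $(x_i^Tu)\,x_i^T(u-u'')\le0$, so that

$$|(Xu)_i|\le|x_i^Tu''|.$$

Here $Xu'$ is independent of $X_{\cdot j}$, and $u''$ is independent of $x_i$. By (17), which also holds for the modified systems, both vectors have norm at most $C\sqrt n/\epsilon$. All coordinates of $u^l$ and $Xu^l$ are therefore subgaussian with norm $O(\epsilon^{-2})$. Taking the maximum of these $2n^2$ variables proves the moment bound.

For $\vartheta\in[0,1]$, let each entry of $X^\vartheta$ be taken independently from $X$ with probability $\vartheta$, and from $X'$ otherwise. Let $X^\vartheta[x]$ denote this matrix with its $(i,j)$ entry replaced by $x$. Then

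$$\frac d{d\vartheta}\mathbb E\Psi(X^\vartheta)=\sum_{i,j}\mathbb E\big\{\Psi(X^\vartheta[X_{ij}])-\Psi(X^\vartheta[X_{ij}'])\big\}.$$

Lemma 4.2 and the chain rule give $|\partial^m\Psi|\le R^C$ for $m\le5$, and $\operatorname{Av}|\partial^4\Psi|\le R^Cn^{-1/8}$.

Expand each summand about $x=0$ to fourth order, with the remainder in integral form. The first three moments of $X_{ij}$ and $X'_{ij}$ agree, and their fourth moments are $O(n^{-2})$. Every intermediate matrix is covered by the moment bound for $R$. By the Cauchy–Schwarz inequality, each remainder thus has expectation $O(\ell^Cn^{-5/2})$. At the same cost, we can replace $X^\vartheta[0]$ by $X^\vartheta$ in the fourth-order term. Hence

$$\Big|\frac d{d\vartheta}\mathbb E\Psi(X^\vartheta)\Big|\le C\,\mathbb E\operatorname{Av}|\partial^4\Psi(X^\vartheta)|+\ell^Cn^{-1/2}\le\ell^Cn^{-1/8}.$$

Integration over $\vartheta$ proves the lemma. □

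These lemmas lead to the main result.

**Theorem 4.1.** Assume (A1)–(A3), with the normalization (3), and let $\delta,\Lambda_-,\Lambda_+$ be given by (4)–(7). Then $|S|/n\to\delta$. The spectral distribution of $W_{SS}$ tends to $\mu_\delta$, and

$$\lambda_{\min}(W_{SS})\to\Lambda_-,\qquad\lambda_{\max}(W_{SS})\to\Lambda_+.$$

Moreover, $\|J-W_{SS}\|\to0$. In particular, the extreme singular values of $J$ tend to $\Lambda_\pm$, and its condition number tends to $\kappa=\Lambda_+/\Lambda_-$.

**Proof.** W.h.p., all three choices of $N$ are positive semidefinite. For nonnegative diagonal $\Delta$, the eigenvalues of $\Delta N\Delta$ are then those of $N^{1/2}\Delta^2N^{1/2}$, so they are nondecreasing in $\Delta$.

Consider first the Gaussian problem (8), and let $K=\{l:|h_l|<2/\ell\}$. Given the other columns, $h_l$ is normal with variance $\|Xu^l\|^2/n$. For $j\ne l$, (15) gives $(Wu^l)_j\ge p_j-\epsilon(u_j^l+1)$. Hence w.h.p. all these variances are at least $c$. On this event, the expected size of $K$ is at most $Cn/\ell$, and Markov's inequality gives $|K|\le n/\sqrt\ell$ w.h.p.

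The matrices $\Delta_-$ and $\Delta_+$ agree outside $K$, so Lemma 4.1 gives

$$I_{S\setminus K}\preceq\Delta_\pm\preceq I_{S\cup K}.$$

By Lemma 3.2 and Theorem 3.1, both choices $\Delta=\Delta_\pm$ satisfy

$$\|\Delta W\Delta\|\to\Lambda_+,\qquad\|\Delta(9I-W)\Delta\|\to9-\Lambda_-, \tag{21}$$

$$n^{-1}\operatorname{tr}\Delta^{2r}\to\delta,\qquad n^{-1}\operatorname{tr}(\Delta W\Delta)^r\to\delta\int x^r\,d\mu_\delta, \tag{22}$$

for each fixed $r=16,32,48,\dots$.

Lemma 4.3, with $\zeta$ a smooth bump function, transfers (22) to general $X$. For (21), take $r=8\lceil\ell^2\rceil$. Then

$$r^{-1}\log(T/n)=\log\max\{1,\|Y\|\}+O(1/\ell).$$

Both limits in (21) exceed 1. Applying Lemma 4.3 with $\zeta(x)=\zeta_0(x/r)$, where $\zeta_0$ is a bump function, therefore transfers (21) as well.

By Lemma 4.1 and monotonicity, (21)–(22) now hold for problem (3) with $\Delta=I_S$. Polynomials in $x^{16}$ are dense in $C[0,9]$, so this proves the assertions about $S$ and $W_{SS}$. Finally, $\|J-W_{SS}\|\le\|G'(u^*)\|\le Cn^{-1/2}$ w.h.p. □

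## 5. Hardest Constant Term

If $Q$ is symmetric, then $\delta=1/2$ and $\omega=0$, so $\kappa=17+12\sqrt2$. If $Q\le0$, then $\delta>1/2$ and $\omega<0$. There are again no outliers, and $\kappa$ is strictly larger. Thus the hard problems are harder because their solutions have larger supports. Other distributions do produce outliers.

**Example 5.1.** Let $Q=1$ with probability $1-\eta$ and $Q=-m$ with probability $\eta$. Choose $m>0$ so that $(1-\eta)\psi(-1)+\eta\psi(m)=1$; then $a=1$. As $\eta\to0$,

$$\delta\to\Phi(-1)\approx0.159,\qquad\omega\to\varphi(1)/\Phi(-1)\approx1.525,\qquad1+\sqrt\delta\to1.398\ldots$$

For small fixed $\eta$, both $\Lambda_-$ and $\Lambda_+$ therefore lie outside the support of $\mu_\delta$. This could not happen for a set $S$ chosen independently of $A$.

To maximize $\kappa$, we must account for these outliers. Let $s_*\approx0.4707$ solve $\psi(s_*)=1$, and put $\delta_*=\Phi(s_*)\approx0.6811$.

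**Theorem 5.1.** For every bounded $Q$ with $\mathbb P(Q<0)>0$,

$$(1-\sqrt{\delta_*})^2\le\Lambda_-,\qquad\Lambda_+\le(1+\sqrt{\delta_*})^2,$$

and consequently

$$\kappa\le\left(\frac{1+\sqrt{\delta_*}}{1-\sqrt{\delta_*}}\right)^2\approx109.1.$$

In each inequality, equality holds if and only if $Q$ is constant.

**Proof.** The ratio

$$\frac{\psi'(x)}{\Phi'(x)}=2\int_0^\infty y\,e^{xy-y^2/2}\,dy$$

is positive and strictly increasing, so $\Phi\circ\psi^{-1}$ is strictly concave. Jensen's inequality and (4) give $\delta\le\delta_*$, with equality exactly for constant $Q$. In that case $\omega<0$, and there are no outliers. It remains to show that every outlier $\Lambda=\lambda(\theta)$ satisfies $(1-\sqrt\Lambda)^2<\delta_*$.

Define $x,y>0$ by $x^2=1-\theta$ and $y^2=1-\delta/\theta$. We have $y<x<1$ for a lower outlier and $1<x<y$ for an upper one. Using (6),

$$\sqrt\Lambda=xy,\qquad\delta=(1-x^2)(1-y^2),\qquad\delta\omega=x^4(1-y^2)^2/y^2.$$

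In both cases,

$$x^2|1-y^2|\ge|x^2-y^2|\ge y|x-y|.$$

Hence

$$(1-\sqrt\Lambda)^2=\delta+(x-y)^2\le\delta+\delta\omega=\mathbb E[\Phi(s)-s\varphi(s)]. \tag{23}$$

The function $\Phi(v)-v\varphi(v)$ equals $1/2$ at zero. Its derivative $v^2\varphi(v)$ is nonnegative, and is at most $v/4$ for $v\ge0$. The function is therefore at most $1/2+v_+^2/8\le1/2+\psi(v)/8$. By (4), the right-hand side of (23) is at most $5/8$.

Finally, $\psi(0.4)<0.91$, so $\delta_*>\Phi(0.4)>0.65>5/8$. □

## 6. Local Rates of Projection Methods

Fix a stepsize $\beta>0$, and let $\bar u=[u-\beta F(u)]_+$. The explicit, implicit, extragradient, and improved prediction-correction steps discussed in Ref. 1 are

$$\begin{aligned}&\text{(EM)}&&u^{\rm new}=\bar u,\\&\text{(IM)}&&u^{\rm new}=[u-\beta F(u^{\rm new})]_+,\\&\text{(EG)}&&u^{\rm new}=[u-\beta F(\bar u)]_+,\\&\text{(PC)}&&u^{\rm new}=[u-\gamma\beta\tau F(\bar u)]_+,\end{aligned}$$

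where $\gamma\in(0,2)$ and

$$e=u-\bar u,\qquad d=e-\beta[F(u)-F(\bar u)],\qquad\tau=e^Td/\|d\|^2.$$

For large $n$, at least two entries of $q$ are negative, so $Xv^l\ne0$ in the proof of Lemma 4.1. Since $X_{\cdot l}$ has a density, $h_l^*\ne0$ almost surely. By (18), $F_l(u^*)>0$ for every $l\notin S$. Iterates converging to $u^*$ with stepsizes bounded away from zero therefore eventually lie in the face $\{u\ge0:u_l=0,\ l\notin S\}$.

We define the local convergence factor by

$$\varrho=\limsup\|u^{\rm new}-u^*\|/\|u-u^*\|,$$

where $u\to u^*$ within this face.

**Theorem 6.1.** Assume (A1)–(A3), with the normalization (3). Put $x_1=\beta\Lambda_-$ and $x_2=\beta\Lambda_+$. Then

$$\varrho_{\rm EM}\to\max_i|1-x_i|,\qquad\varrho_{\rm IM}\to\frac1{1+x_1},\qquad\varrho_{\rm EG}\to\max_i(1-x_i+x_i^2).$$

If $\beta<1/4$ and $g(x)=x(1-x)(2-\gamma x)$, then w.h.p.

$$1-\gamma x_1-o(1)\le\varrho_{\rm PC}\le\big[1-\gamma\min_ig(x_i)\big]^{1/2}+o(1).$$

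**Proof.** Let $v=(u-u^*)_S$. Near $u^*$, the projections set the coordinates outside $S$ to zero and leave the others unchanged. Up to $o(\|v\|)$, the first three steps multiply $v$ by

$$I-\beta J,\qquad(I+\beta J)^{-1},\qquad I-\beta J+\beta^2J^2.$$

Theorem 4.1 gives the limits of their norms.

For (PC), we have $\beta\|F'(u^*)\|\to4\beta<1$ and $\Lambda_->0$. Hence w.h.p. $\|d\|$, $\|e\|$, and $\|v\|$ are comparable near $u^*$, with constants independent of $n$. Linearizing $F$ and replacing $F'(u^*)$ by $W$ thus changes $\varrho_{\rm PC}$ by $o(1)$. With $M=\beta W_{SS}$, the vector $e$ is supported on $S$, and

$$e_S=Mv,\qquad d=(I-\beta W)e,\qquad v^{\rm new}=v-\gamma\tau M(I-M)v.$$

Since $0\prec I-\beta W\preceq I$, we have $\tau\ge1$. Also $d_S=M(I-M)v$ and $\tau\|d_S\|^2\le e^Td$. Therefore,

$$\|v^{\rm new}\|^2\le\|v\|^2-\gamma\tau\,v^Tg(M)v.$$

The function $g$ is positive and log-concave on $(0,1)$, so its minimum over a subinterval is attained at an endpoint. This gives the upper bound.

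For the lower bound, let $v$ be an eigenvector for the smallest eigenvalue $x$ of $M$. Then $\tau\le e^Td/\|d_S\|^2=1/(1-x)$, and so $\|v^{\rm new}\|\ge(1-\gamma x)\|v\|$. □

## 7. Numerical Values

For the hard problems, $s$ is uniform on $(0,a)$, and (4)–(5) become

$$(a^3+3a)\Phi(a)+(a^2+2)\varphi(a)-2\varphi(0)=3a,$$

$$\delta=\Phi(a)+[\varphi(a)-\varphi(0)]/a.$$

The positive root is $a\approx0.8771$.

Table 1 evaluates our formulas; it does not report new experiments. The last two columns give the iterations per decimal digit, $\log10/|\log\varrho|$, for $\gamma=1.8$ and $\beta=0.225$. This stepsize is the parameter $\nu=0.9$ of Ref. 1 divided by the limiting Lipschitz constant 4.

**Table 1.** Limiting constants for three choices of $q$.

| $q$ | $\delta$ | $\Lambda_-$ | $\Lambda_+$ | $\kappa$ | EG | PC |
|---|---|---|---|---|---|---|
| Easy | 0.5000 | 0.0858 | 2.914 | 34.0 | 120 | 65–67 |
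| Hard | 0.6645 | 0.0342 | 3.295 | 96.5 | 301 | 165–167 |
| Constant | 0.6811 | 0.0305 | 3.332 | 109.1 | 336 | 185–187 |

At this stepsize, the improved correction needs 0.54–0.55 times as many iterations per digit as the extragradient method. The corresponding ratios of iteration counts in Tables 1–2 of Ref. 1 lie between 0.52 and 0.58.

The limiting ratio of hard to easy is about 2.5, whereas the reported ratios for these two methods lie between 1.8 and 2.2. The comparison is only indicative: those runs have $n\le500$, include the initial phase, and choose the stepsize by backtracking.

## 8. Conclusions

For the random problems (2), the limiting local condition number depends on $q$ only through the two numbers $\delta$ and $\omega$. It is the same for all entry distributions allowed by (A1). The hard problems are about 2.84 times worse conditioned than the easy ones, and no distribution allowed by (A3) raises this ratio above about 3.21.

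The convergence factors obtained here are local and assume a constant prediction stepsize. They do not bound the number of iterations needed to identify the support, and they do not cover the stepsize enlargement rule of Ref. 1. It would also be useful to treat a skew-symmetric part of the same order as $A^TA$, for which $J$ is no longer close to a symmetric matrix.
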